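# Lot-sizing with constant batches and the min-plus product reduce to each other

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Pochet and Wolsey solves lot-sizing with $n$ periods and constant batch size $C$ in time $O(n^2\min\{n,C\})$. For polynomially bounded integer data we give a deterministic $\tilde O(n\sqrt C)$ algorithm. We then show that lowering the exponent $1/2$ is, up to explicit losses, the same task as lowering the exponent $3$ of the min-plus matrix product.

An $O(nC^{1/2-\delta})$ algorithm, even one restricted to $C<n$, finds a minimum-weight triangle in an $N$-vertex graph in time $O(N^{3-2\delta})$. This also holds for the classical model with constant capacities. Conversely, an $\tilde O(N^{3-\varepsilon})$ min-plus product solves the constant-batch problem in expected time $\tilde O(nC^{1/2-\varepsilon^2/600})$, provided that $C\ge n^\gamma$ for a fixed $\gamma>0$. In this range, the recent subcubic min-plus algorithms therefore beat the exponent $1/2$ unconditionally.

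**Keywords:** lot-sizing, constant batch size, min-plus product, fine-grained complexity

In *lot-sizing with constant batches*, one item is produced over periods $t=1,\dots,n$ in batches of at most $C$ units. Period $t$ has demand $d_t\ge1$. It charges $h_t$ per unit of closing stock $s_t$, $p_t$ per unit of production $x_t$, and $f_t\ge0$ for each of its $y_t$ batches:

$$
\begin{aligned}
\text{(LCB)}\qquad \min\ &\sum_{t=1}^n(h_ts_t+p_tx_t+f_ty_t)\\
\text{s.t. }\ &s_0=s_n=0,\\
&s_{t-1}+x_t=d_t+s_t,\quad x_t\le Cy_t, &&t=1,\dots,n,\\
&x_t,s_t\ge0,\quad y_t\in\mathbb Z_+, &&t=1,\dots,n.
\end{aligned}
$$

Adding $y_t\le1$ gives the constant-capacity problem (LCC). We write $D_t=d_1+\dots+d_t$. Throughout, the data are integers of absolute value $n^{O(1)}$, and matrices of order $N$ have integer entries of absolute value $N^{O(1)}$. Time is measured on a word RAM, and $\tilde O$ hides polylogarithmic factors.

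The standard algorithms split a solution into *regeneration intervals*, which run from one period with zero stock to the next (Florian and Klein [5]). Pochet and Wolsey [10] used the fact that some optimal solution of (LCB) has at most one non-full batch in each such interval. By treating intervals with equal demand remainders together, they obtained time $O(n^2\min\{n,C\})$. Stephan [12] proposed a linear program of that size, which is an improvement when $C<n$.

Van Hoesel and Wagelmans [13] solved (LCC) in time $O(n^3)$, and Van Vyve [14] extended this bound to batch limits and backlogging; see [8] for a recent treatment. These are the best published bounds for general costs that we know of. Without batches, $O(n\log n)$ time suffices [16].

We ask how much the $C$ remainders really cost. The answer involves the *min-plus product* $(X\star Y)_{ik}=\min_j(X_{ij}+Y_{jk})$, which is equivalent to all-pairs shortest paths. We use two results about it.

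- Vassilevska Williams and Williams [15] showed that an $O(N^{3-\eta})$ algorithm for minimum-weight triangles gives an $\tilde O(N^{3-\eta/3})$ min-plus product.
- Alman and Vassilevska Williams [1] recently computed the product in time $O(N^{2.9995})$. Saha and Ye [11] improved this to $O(N^{2.9964})$.

Theorem 1 reduces minimum-weight triangles to (LCB) and to (LCC). We know of no earlier reduction of this kind for either model. Theorem 5 solves (LCB) in time $\tilde O(n\sqrt C)$, which corresponds to cubic time under that reduction. Theorem 8 is the converse reduction, for (LCB) with $C\ge n^\gamma$.

We begin with the reduction from triangles. Let $X,Y,Z$ be matrices of sizes $N\times m$, $m\times N$ and $N\times N$, where $m\ge N$. Let their entries lie in $\{0,\dots,W\}$, with $W\ge1$. Put

$$
\mu=\min_{i,j,k}(X_{ij}+Y_{jk}+Z_{ki}),\qquad C=(N+1)(N+2),\qquad a_i=(i+1)(N+1)\quad(1\le i\le N).
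$$

Call the cumulative production modulo $C$ the *state*. A cheap solution will start in a state $a_i-k$ and make one small batch of $k$ units in some stage $j$. Stock costs will charge it $Z_{ki}$ and $X_{ij}$, and the fixed cost of that batch will charge it $Y_{jk}$. We use three kinds of periods.

- A *free* period has all costs zero.
- A *move* $(f,p)$ has $d_t=1$, $h_t=0$, $f_t=f$ and $p_t=p$.
- A *toll* $(z,h)$ has the demand in $\{1,\dots,C\}$ that makes $D_t\equiv z\pmod C$. Its costs are $h_t=h\ge0$, $p_t=-M'$ and $f_t=CM'$, for a large number $M'$.

A toll thus costs $hs_t+M'(Cy_t-x_t)$. If its batches are full, it leaves the state $v$ unchanged and costs at least its *nominal cost* $h\cdot((v-z)\bmod C)$.

Tolls can charge any function $G:\mathbb Z_C\to\mathbb Z$ of the state. Take the $C$ tolls
$$
\bigl(z,\ \Delta-(G(z)-G(z-1))/C\bigr),\qquad z\in\mathbb Z_C,
$$
where $\Delta=2\max|G|$. Their stock costs sum to $C\Delta$. Passing from $v-1$ to $v$ increases $(v-z)\bmod C$ by $1$ for $z\neq v$, and decreases it by $C-1$ for $z=v$. So the total nominal cost changes by $G(v)-G(v-1)$, and it equals $G(v)$ plus a constant. We call these periods a *table* for $G$.

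With $X_{i0}=0$, define

$$
g_{ij}=W+X_{ij}-X_{i,j-1}\in[0,2W],\qquad \Gamma_j=\sum_{j'\le j}\sum_i g_{ij'},\qquad H(v)=\sum_{i,j}g_{ij}\,((v-a_i)\bmod C),
$$
$$
R=2mNCW,\qquad Q=2R,\qquad E=4QN,\qquad F=EN+5R.
$$

Note that $0\le H\le R$. For $1\le i,k\le N$ set

$$
G_0(a_i-k)=CZ_{ki}+Qk^2-Ek,\qquad G_1(a_i)=-H(a_i),
$$

and let both functions equal $2F$ elsewhere.

The instance consists of a free period with demand $1$, a table for $G_0$, stages $j=1,\dots,m$, a table for $G_1$, and a free period with demand $C$. Stage $j$ consists of the tolls $(a_i,g_{ij})$ for $i=1,\dots,N$, then the toll $(0,0)$, and then the moves

$$
\bigl(F+Qk^2+C(Y_{jk}-jW),\ \ E-2Qk+\Gamma_j\bigr),\qquad k=1,\dots,N.
$$

Let $K_0$ be the sum of the two table constants, and put $M'=K_0+F+2R$. Finally, add $M'$ to every $p_t$ and multiply all costs by $C$. This makes the costs nonnegative integers. Since total production is fixed, it changes the objective in a known affine way.

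**Theorem 1.** *The instance has $C<n=O(mN)$ and can be built with $O(mN)$ arithmetic operations. Its costs are nonnegative integers, polynomially bounded in $m$ and $W$. Under both (LCB) and (LCC), its optimal value is a known constant plus $C^2\mu$.*

*Proof.* We use the costs before the final adjustment. Every period then has nonnegative cost in every feasible solution. Apart from comparisons with $M'$, we omit $K_0$.

For indices $i,j,k,k'$, consider the following plan.

- Produce $a_i-k$ units in the first period.
- Produce $k$ units in move $k'$ of stage $j$.
- In a toll, produce a full batch exactly when the stock does not cover the demand.
- In the last period, produce what is missing.

During the moves, $D_t\bmod C\le N$, while the state exceeds $N$. Hence before the last period the stock is always $(v-D_t)\bmod C$, where $v$ is the current state. The plan is feasible, has $y_t\le1$, and pays the nominal cost at every toll.

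The tolls of stage $j'$ cost $Cg_{ij'}-k\sum_{i'}g_{i'j'}$ more in state $a_i-k$ than in state $a_i$. So the stage tolls of the plan cost $H(a_i)+C(jW+X_{ij})-k\Gamma_j$ in total. Adding the tables and the move gives

$$
F+Q(k-k')^2+C(X_{ij}+Y_{jk'}+Z_{ki}). \tag{1}
$$

Since $3CW<2R=Q$, the minimum of (1) is $F+C\mu<F+2R$.

For fixed $y$, (LCB) is a network flow problem, so it has an integral optimal solution. That solution has $x_t=Cy_t$ in all tolls, since otherwise it costs at least $M'$. We have $G_0\ge-EN$ and $G_1\ge-R$, and every move has $f\ge F-R$ and $p\ge E/2$.

If either table is passed in a state of value $2F$, the cost is at least $2F-EN-R>F+2R$. So the tables are passed in states $a_i-k$ and $a_{i'}$. The total production $x$ of the moves then satisfies $x\equiv k\pmod{N+1}$, and in particular $x>0$.

If the moves use two or more batches, the cost is at least $2(F-R)-EN-R=F+2R$. If they use one batch and $x\ne k$, then $x\ge2k+1$, and the cost is at least
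$$
(F-R)+\tfrac E2(2k+1)-Ek-R\ge F+2R.
$$
Thus the moves use one batch of exactly $k$ units, and the cost is at least a value of (1). $\square$

Take $m=N$ and $0<\delta\le1/2$. An algorithm for (LCB) or (LCC) with running time $O(nC^{1/2-\delta})$, or $O(n^{3/2-\delta})$, then finds minimum-weight triangles in time $O(N^{3-2\delta})$. By [15], it computes min-plus products in time $\tilde O(N^{3-2\delta/3})$. In particular, a near-linear algorithm, such as exists without batches, would find minimum-weight triangles in near-quadratic time.

Smaller batch sizes do not avoid the reduction. Fix $0<\gamma\le1$ and split a triangle problem of order $m$ into $\lceil m/N\rceil^2$ problems of the above shape, where $N=\lceil m^{\gamma/(2-\gamma)}\rceil$. These instances have $C=\Theta(n^\gamma)$, and an $O(nC^{1/2-\delta})$ algorithm solves them all in time $O(m^3N^{-2\delta})$.

We turn to algorithms for (LCB); the letters used in the construction are now free again. With $e_t=p_t+\sum_{j\ge t}h_j$, the objective is $\sum_t(e_tx_t+f_ty_t)$ plus a constant. Number the demanded units $0,\dots,D_n-1$ in order. A batch of consecutive units starting at $q$ is on time in period $t$ exactly when $D_{t-1}\le q$. For $q\ge0$ put

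$$
c(q)=\min\{Ce_t+f_t: D_{t-1}\le q\},\qquad \Phi(q)=\sum_{k=1}^{\lfloor q/C\rfloor}c(q-kC).
$$

The function $c$ is nonincreasing and drops only at the points $D_j$. Hence

$$
\Phi(q)=c(0)\lfloor q/C\rfloor-\sum_{j\ge1:\ D_j\le q}\bigl(c(D_j-1)-c(D_j)\bigr)\lfloor(q-D_j)/C\rfloor .
$$

The last floor equals $\lfloor q/C\rfloor-\lfloor D_j/C\rfloor$, reduced by one if $q\bmod C<D_j\bmod C$. A two-dimensional range tree therefore evaluates $\Phi$ in time $\tilde O(1)$ after $\tilde O(n)$ preprocessing.

For $0\le\alpha<\beta\le n$, we always write $a=D_\alpha\bmod C$ and $b=D_\beta\bmod C$. If $a=b$, put $w(\alpha,\beta)=\Phi(D_\beta)-\Phi(D_\alpha)$. Otherwise let $r=(b-a)\bmod C$. For a period $t$, let $q$ be the least integer with $q\ge D_{t-1}$ and $q\equiv a\pmod C$, and put

$$
w(\alpha,t,\beta)=\Phi(q)-\Phi(D_\alpha)+f_t+e_tr+\Phi(D_\beta)-\Phi(q+r) \tag{2}
$$

if $D_\alpha\le q$ and $q+r\le D_\beta$. Put $w(\alpha,t,\beta)=\infty$ in all other cases, and let $w(\alpha,\beta)=\min_tw(\alpha,t,\beta)$.

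In the *threshold problem*, we are given *sources* $\alpha$ with integers $\pi_\alpha$ and *sinks* $\beta$ with integers $\tau_\beta$. Every source precedes every sink. We must report, with a witness, each sink that is *hit*, meaning that $\pi_\alpha+w(\alpha,\beta)<\tau_\beta$ for some source $\alpha$. The next lemma uses a standard divide-and-conquer scheme; compare [7].

**Lemma 2.** *Suppose that the threshold problem on any $n'$ consecutive periods can be solved in expected time $\tilde O(n'T)$. Then (LCB) can be solved in expected time $\tilde O(nT)$. The reduction is deterministic.*

*Proof.* A finite value $w(\alpha,\beta)$ is the cost of supplying units $D_\alpha,\dots,D_\beta-1$ on time, by full batches and at most one further batch. As the $y_t$ are unbounded, every path from $0$ to $n$ gives a feasible solution whose cost is its $w$-length.

Conversely, take an optimal solution with at most one non-full batch per regeneration interval, and let $[\alpha+1,\beta]$ be such an interval. Assign its units to its batches in order of production. A full batch starting at $q'$ costs at least $c(q')$. So if $a=b$, the interval costs at least $w(\alpha,\beta)$.

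Otherwise its non-full batch has $r$ units, is made in some period $t$, and starts at some $q'\equiv a$ with $q'\ge q\ge D_{t-1}\ge D_\alpha$. The interval costs at least the right side of (2) with $q'$ in place of $q$. Decreasing $q'$ by $C$ changes that expression by $c(q'-C+r)-c(q'-C)\le0$. So the interval again costs at least $w(\alpha,\beta)$.

Thus (LCB) is a shortest path problem. Both arguments remain valid if each $w(\alpha,\beta)$ is computed in some subinstance of consecutive periods containing $[\alpha+1,\beta]$.

Start with $\pi_0=0$ and all other labels infinite, and process the nodes $0,\dots,n$ recursively. First process the left half. Then relax all arcs from the left half to the right half, within the subinstance spanned by the current nodes. Then process the right half. Each relaxation takes $O(\log n)$ threshold problems, by simultaneous binary search on the $\tau_\beta$. The subinstances at each depth have at most $n$ periods in total. The witnesses give an optimal plan. $\square$

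From now on, $n$ denotes the number of periods of a threshold problem, while $\tilde O$ still refers to the original instance. Pairs with $a=b$ take time $\tilde O(n)$: minimize $\pi_\alpha-\Phi(D_\alpha)$ for each remainder.

For the other pairs we subdivide the remainders. For a power of two $S<2C$, the *cells of level* $S$ are the nonempty sets $[iS,(i+1)S)\cap[0,C)$. Let $u_K$ count the indices $j$ with $D_j\bmod C\in K$. These numbers sum to $n+1$ on each level, and cells with $u_K=0$ need no work.

Any two distinct remainders lie in different halves of exactly one cell. The *task* $(K,\omega)$ is to find the hits between the two halves of $K$. For $\omega=0$ the sources are in the left half and the sinks in the right half; for $\omega=1$ it is the other way round.

Let $K$ be any interval of remainders, with left end $z$. A period $t$ is *local* to $K$ if $D_{t-1}\bmod C\in K$. If $t$ is not local, the number $q$ in (2) equals $a+\lambda C$ for all $a\in K$, where
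$$
\lambda=\lceil(D_{t-1}-z)/C\rceil
$$
is the *lap* of $t$. Laps are nondecreasing in $t$.

Let $a\ne b$ lie in $K$. Put $\omega=0$ if $a<b$ and $\omega=1$ otherwise, so that $r=b+\omega C-a$. Whenever $q=a+\lambda C$, formula (2) gives

$$
\pi_\alpha+w(\alpha,t,\beta)-\tau_\beta=A_\alpha(\lambda)+B_\beta(\lambda+\omega)+\bigl[f_t-\omega\,c(z+\lambda C)+e_tr\bigr], \tag{3}
$$

where

$$
\begin{aligned}
A_\alpha(\lambda)&=\pi_\alpha-\Phi(D_\alpha)+\Phi(a+\lambda C)-\Phi(z+\lambda C)&&\text{if }a+\lambda C\ge D_\alpha,\\
B_\beta(\lambda)&=\Phi(D_\beta)-\tau_\beta-\Phi(b+\lambda C)+\Phi(z+\lambda C)&&\text{if }b+\lambda C\le D_\beta,
\end{aligned}
$$

and both are infinite otherwise.

Call a lap $\lambda$ *marked* for $K$ if $K+\lambda C$ contains some $D_j$. At most $u_K$ laps are marked. Where the values are finite,

$$
\begin{aligned}
A_\alpha(\lambda+1)-A_\alpha(\lambda)&=c(a+\lambda C)-c(z+\lambda C),\\
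B_\beta(\lambda+1)-B_\beta(\lambda)&=c(z+\lambda C)-c(b+\lambda C).
\end{aligned}\tag{4}
$$

These differences vanish unless $\lambda$ is marked. Values also switch between finite and infinite only next to marked laps. So the laps split into $O(u_K)$ intervals, called *epochs*, on which all $A_\alpha(\lambda)$, $B_\beta(\lambda)$ and $B_\beta(\lambda+1)$ are constant.

For a task, consider the finite *source points* $(-a,A_\alpha(\lambda))$ and *sink points* $(b+\omega C,B_\beta(\lambda+\omega))$. As $\lambda$ grows, source points are inserted and sink points are deleted. By (4), all other changes amount to $O(u_K)$ *steps*, one in each set for each drop of $c$ with remainder in $K$. A step adds a constant to the ordinates right of some vertical line, and a constant that is no larger to the others.

We keep each point set in the hull structure of Overmars and van Leeuwen [9]. This is a balanced tree over the abscissae, in which each node records the bridge between the lower hulls of its children. We store ordinates as sums of offsets along root paths. An insertion, a deletion, or the addition of a constant on a range then changes $O(\log n)$ offsets and bridges, and takes time $\tilde O(1)$. In the same time we can find the extreme hull vertices for a given slope, or the hull vertices next to a given abscissa. Copying the changed nodes keeps earlier versions available.

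**Lemma 3.** *Given a task $(K,\omega)$ and a list $T$ of periods, all sinks that are hit through a period of $T$ can be found in time $\tilde O(u_K+|T|)$.*

*Proof.* Process the updates and the periods in order of lap. For a nonlocal period $t$, expression (3) is minimized by the source point and the sink point that minimize the ordinate plus $e_t$ times the abscissa. While the minimum is negative, report that sink and delete its point. Each sink is deleted at most once.

For a local period, put $\lambda=\lfloor D_{t-1}/C\rfloor$. Sources with $a\ge D_{t-1}\bmod C$ have $q=a+\lambda C$, and the others have $q=a+(\lambda+1)C$. Process the period in both laps, each time temporarily raising the unwanted range of sources by a prohibitive amount. $\square$

**Lemma 4.** *(a) All tasks of level $S$ can be solved in time $\tilde O(n\min\{S,C/S\})$. (b) All tasks of all levels can be solved in time $\tilde O(n^{5/3})$.*

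*Proof.* Giving every cell the list of all periods takes time $\tilde O(nC/S)$ by Lemma 3. For the other two bounds we shorten the lists. By (3), a cell needs only its local periods and, for each epoch and each possible pair $(\omega,r)$, one period that minimizes the bracket in (3).

(a) On level $S$ there are $O(S)$ possible pairs $(\omega,r)$. Fix one. Let $q_t(z)$ be the least integer that is at least $D_{t-1}$ and congruent to $z$. Store the numbers $f_t-\omega c(q_t(z))+e_tr$ in a tree that supports range additions and range minima, and let $z$ run from $0$ to $C-1$.

The numbers change only when $z$ reaches the remainder of some $D_j$. Then entry $j+1$, if it exists, is reset, and the entries with $D_j-C<D_{t-1}<D_j$ receive a common increment. This makes $O(n)$ updates. At the left end of a cell $K$, its epochs and local periods cut the periods into $O(u_K)$ ranges, and we query each of them. Over all $(\omega,r)$, this builds lists of total length $O(nS)$ in time $\tilde O(nS)$.

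(b) We build, from the top level down, a list for each cell that suffices for all pairs of distinct remainders in it. The top cell receives all periods. A cell with $u_K^3\ge n$ inherits the list of its parent.

Any other cell has $O(u_K)$ epochs and $O(u_K^2)$ pairs $(\omega,r)$ that actually occur. It selects the required periods from its parent's list, using one lower envelope of lines for each epoch and each $\omega$. Its list has length $O(u_K^3)$, and the time is nearly linear in $u_K^3$ plus the length of the parent's list. On each level,
$$
\sum_K\min\{n,u_K^3\}\le n^{2/3}\sum_Ku_K=O(n^{5/3}).\qquad\square
$$

**Theorem 5.** *(LCB) with polynomially bounded integer data can be solved deterministically in time $\tilde O(n\sqrt C)$.*

*Proof.* Apply Lemma 4(a) on each of the $O(\log C)$ levels, and then Lemma 2. $\square$

Only the levels near $S=\sqrt C$ stand in the way of a smaller exponent. To treat them by matrix products, we first show that the hulls can be made to change slowly.

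A *chain* is the lower hull of a finite set of integer points, viewed as a convex function $U$. The *width* of its edge of slope $\theta$ is the horizontal length of that edge, or zero if there is none. A chain is *accessible* if in time $\tilde O(1)$ we can find its vertex with a given abscissa, if there is one, and the largest minimizer of $U(\ell)-\theta\ell$ for a given $\theta$.

**Lemma 6.** *For a task $(K,\omega)$, one can construct in time $\tilde O(u_K)$ a collection of $O(\log^2n)$ families $(U_\lambda)_{\lambda\ge0}$ of accessible chains with the following properties.*

*(a) Each $U_\lambda$ is either flagged as void, or is the lower hull of a set of sums of a source point and a sink point of lap $\lambda$. Every such sum belongs to one of these sets.*

*(b) In each family there are $\tilde O(u_K)$ pairs $(\lambda,\theta)$ for which the edges of slope $\theta$ in $U_\lambda$ and $U_{\lambda+1}$ differ in width. The construction provides a list of $\tilde O(u_K)$ pairs that contains them.*

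*Proof.* First consider a fixed set of $k$ points that undergoes $g$ steps. We may keep only the lowest point at each abscissa. Identify a hull edge with its two end abscissae and its slope.

For fixed $\theta$, a step never moves the leftmost or the rightmost minimizer of "ordinate minus $\theta$ times abscissa" to the right. Hence each edge is present during a single interval of time.

Now place a balanced binary tree over the points. A hull edge is the bridge at the lowest common ancestor of its ends. The bridge at a node changes only if the line of a step separates two points below that node, and each step does this for $O(\log k)$ nodes. So only $O(k+g\log k)$ edges ever appear or disappear.

These edges can be listed in time $\tilde O(1)$ each. Before and after a step, the hull consists of a prefix of the hull of the left points, a bridge, and a suffix of the hull of the right points. It therefore suffices to walk outwards from the bridge in both versions until a common edge is met.

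We remove insertions and deletions by the logarithmic method of Bentley and Saxe [2]. For each $i\le\log_2(n+1)$, cut the sources, in order of insertion, into sets of size $2^i$. In each lap use the last of these sets that is completely present. The sets used for the different $i$ cover all present sources. Each set is used during one interval of laps, so for fixed $i$ there are $\tilde O(u_K)$ edge changes, including those caused by switching sets. Treat the sinks in the same way, in reverse order of deletion. If no set is available, use a single dummy point.

A family is given by one set size for the sources and one for the sinks. Its chain is the lower hull of the Minkowski sum of the two current sets, and it is void if a dummy is involved. This gives (a). Edge widths add under Minkowski sums, which gives (b). Largest minimizers also add. A vertex with a given abscissa is found by binary search on $\theta$, since distinct slopes differ by at least $C^{-2}$. $\square$

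The next lemma is the core of the converse reduction. Its chains agree on long stretches, but only up to translations that depend on both indices, so they do not directly form a matrix. However, wherever a minimum can occur, the horizontal translation is almost determined by the slopes. The division into many candidates, handled by a matrix product, and few candidates, handled directly, is in the spirit of [3].

**Lemma 7.** *Suppose that min-plus products of order $N$ take expected time $\tilde O(N^{3-\varepsilon})$, where $0<\varepsilon\le1$. Let $N\le S$, and let $J$ be an interval of at most $S$ integers. Suppose that we are given the following, with all numbers that occur bounded by $N^{O(1)}$:*

- *convex functions $V_1,\dots,V_N:\mathbb Z\to\mathbb Z$ that can be evaluated in time $\tilde O(1)$;*
- *accessible chains $U_{ij}$, for $1\le i,j\le N$, whose vertices have abscissae in $J$;*
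- *a list of $P$ pairs $(i,\theta)$ such that, for every pair not on the list, the edge of slope $\theta$ has the same width in $U_{i1},\dots,U_{iN}$.*

*Then the minimum of $U_{ij}-V_j$ over the vertices of $U_{ij}$ can be found for all $i,j$ in total expected time $\tilde O(N^{2-\varepsilon/5}(S+P))$.*

*Proof.* Put $\sigma=N^{\varepsilon/5}$. Sort all differences $V_j(\ell+1)-V_j(\ell)$ with $\ell\in J$ and $j\le N$. Select the first, the last, and every $\lceil N\sigma\rceil$-th. Let $\theta_0<\theta_1<\cdots$ be the $O(S/\sigma)$ distinct selected values. Write $g_{ij}(\theta)$ for the largest minimizer of $U_{ij}(\ell)-\theta\ell$, and define the intervals

$$
I_{ij\kappa}=[g_{ij}(\theta_{\kappa-1}),g_{ij}(\theta_\kappa)],\qquad
J_{j\kappa}=\{\ell\in J:\theta_{\kappa-1}<V_j(\ell+1)-V_j(\ell)<\theta_\kappa\}.
$$

Then $\sum_j|J_{j\kappa}|\le N\sigma$ for every $\kappa$.

Let $\ell^*$ be the rightmost optimal vertex for $(i,j)$, and let $\theta=V_j(\ell^*+1)-V_j(\ell^*)$. In

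$$
U_{ij}(\ell)-\theta\ell=[U_{ij}(\ell)-V_j(\ell)]+[V_j(\ell)-\theta\ell],
$$

both brackets are minimized over the vertices at $\ell^*$, and the first is strictly larger to the right of $\ell^*$. So $\ell^*=g_{ij}(\theta)$. Since $g_{ij}$ is nondecreasing, $\ell^*$ is one of the points $g_{ij}(\theta_\kappa)$, or it lies in some $I_{ij\kappa}\cap J_{j\kappa}$.

We evaluate these points and compute the ends of all these intersections in time $\tilde O(N^2S/\sigma)$. To *scan* a triple $(i,j,\kappa)$ is to test every integer in its intersection.

Call $(i,\kappa)$ *stable* if the list contains no $(i,\theta)$ with $\theta_{\kappa-1}<\theta\le\theta_\kappa$. Then $I_{ij\kappa}$ has a length $\nu_{i\kappa}$ that does not depend on $j$, and $\sum_\kappa\nu_{i\kappa}\le S$. We first scan two classes of triples.

1. Scan the triples for which $(i,\kappa)$ is unstable or $\nu_{i\kappa}>\sigma^2$. There are at most $P+NS/\sigma^2$ such pairs $(i,\kappa)$, and each needs at most $N\sigma$ tests.
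2. Scan the remaining triples with $|J_{j\kappa}|>\sigma^2$. For each $\kappa$ there are at most $N/\sigma$ such $j$, and each triple needs at most $\nu_{i\kappa}+1$ tests. This gives $O(N^2S/\sigma)$ tests.

Both counts are within the claimed bound. Call the other triples with nonempty intersection *open*. Each of them can be scanned with at most $\sigma^2$ tests.

For each $i$, divide the stable indices $\kappa$ with $\nu_{i\kappa}\le N$ greedily into *runs* of consecutive indices of total length at most $N$. Two adjacent runs have total length greater than $N$. If $P_i$ list entries belong to $i$, there are therefore $O(1+P_i+S/N)$ runs. Over all $i$, there are $O(N(S+P))$ pairs consisting of a run and an index $j$. The part of $U_{ij}$ that belongs to a run is a translate of the corresponding part of $U_{i1}$. Call the pair *settled* once $U_{ij}-V_j$ has been minimized over the vertices of this part.

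Process the indices $\kappa$ in order, and consider the open triples $(i,j,\kappa)$ whose pair is not yet settled. If there are at most $N^2/\sigma^2$ of them, scan them. Over all $\kappa$, this needs $O(N^2S/\sigma)$ tests.

Otherwise put $\ell_i=g_{i1}(\theta_{\kappa-1})$ and $\ell'_j=\min J_{j\kappa}$. For integers $|k|\le N$ and $|d|\le\sigma^2$, define

$$
X_{ik}=U_{i1}(\ell_i+k)-U_{i1}(\ell_i),\qquad Y^d_{kj}=-V_j(\ell'_j+d+k).
$$

Here $X_{ik}$ is prohibitively large unless $\ell_i+k$ is a vertex in the run that contains $\kappa$. Rows and columns that belong to no open triple are filled arbitrarily. Compute all products $X\star Y^d$, in time $\tilde O(\sigma^2N^{3-\varepsilon})$.

For an open triple, the two intervals meet and both have length at most $\sigma^2$. So $d=g_{ij}(\theta_{\kappa-1})-\ell'_j$ satisfies $|d|\le\sigma^2$. The minimum over the whole run is then

$$
U_{ij}(g_{ij}(\theta_{\kappa-1}))+(X\star Y^d)_{ij}.
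$$

This settles more than $N^2/\sigma^2$ new pairs, so it happens $O(\sigma^2(S+P)/N)$ times. All products together take time
$$
\tilde O\bigl(\sigma^4N^{2-\varepsilon}(S+P)\bigr)=\tilde O\bigl(N^2(S+P)/\sigma\bigr).\qquad\square
$$

**Theorem 8.** *Fix $0<\varepsilon\le1$ and $\gamma>0$. Suppose that min-plus products of order $N$ with polynomially bounded integer entries can be computed in expected time $\tilde O(N^{3-\varepsilon})$. Then instances of (LCB) with polynomially bounded integer data and $C\ge n^\gamma$ can be solved exactly in expected time $\tilde O(nC^{1/2-\varepsilon^2/600})$.*

*Proof.* By Theorem 5, we may assume that $C$ is large. All numbers that occur are $C^{O(1)}$. Put $\rho=C^{\varepsilon^2/600}$. By Lemma 2, it suffices to solve a threshold problem on $n$ periods within the budget $\tilde O(n\sqrt C/\rho)$.

If $n\le C^{7/10}$, then $n^{5/3}\le nC^{7/15}$, and Lemma 4(b) suffices. So let $n>C^{7/10}$. Lemma 4(a) handles all levels except those with $\sqrt C/\rho<S<\rho\sqrt C$. Fix such a level and a value of $\omega$. There are $O(\rho\sqrt C)$ cells, and the values of $r$ in all their tasks lie in one interval $J$ of at most $S$ integers.

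*Sampling.* We start with a sampling step in the manner of Clarkson and Shor [4]. Select each period independently with probability $\rho^{-2}$. Apply Lemma 3 to the sample in every cell, which is within the budget, and remove the sinks found. A sink that is hit through $v$ periods survives with probability $(1-\rho^{-2})^v$, and $v(1-\rho^{-2})^v\le\rho^2$. Hence

$$
\text{the expected number of pairs }(\beta,t)\text{ in which a surviving sink }\beta\text{ is hit through }t\text{ is }O(n\rho^2). \tag{5}
$$

It remains to build for each cell a list that contains all periods through which one of its surviving sinks is hit. If the expected total length is $O(n\sqrt C/\rho)$, a second application of Lemma 3 finishes the level.

*Parameters.* Put

$$
N_1=\lceil C^{\varepsilon/30}\rceil,\qquad L_1=\lceil\sqrt C/\rho^3\rceil,\qquad N_2=\lceil C^{1/5}\rceil,\qquad L_2=\lceil\sqrt C/(\rho N_1)\rceil .
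$$

We have $N_1^{\varepsilon/5}\ge\rho^4$ and $N_2^{\varepsilon/5}/N_1\ge C^{\varepsilon/150}/2\ge\rho^2/2$. So both $(N,L)=(N_1,L_1)$ and $(N,L)=(N_2,L_2)$ satisfy

$$
L=O(\sqrt C/\rho^3),\qquad LN^{\varepsilon/5}=\Omega(\rho\sqrt C),\qquad \rho^2\le N=O(C^{1/5}). \tag{6}
$$

They also satisfy $N\le S$, $NS\le C$ and $NL=O(n)$.

Call a period $t$ *crowded* if more than $L_2$ periods $t'$ have $|D_{t'-1}-D_{t-1}|<C$. We treat the uncrowded periods with $(N_1,L_1)$, and separately the crowded periods with $(N_2,L_2)$.

*Blocks.* Combine each $N$ consecutive cells into a *group* $G$, with left end $z_G$. There are $O(C/(NS))$ groups. Put the periods local to $G$ on the lists of all its cells. This makes $O(nN)$ entries in total. Every other period has the same lap for $G$ and for each of its cells. We arrange these periods, in their natural order, into $O(n/L)$ *blocks* of at most $L$ periods.

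- In the uncrowded case, first put the periods whose lap is marked for $G$ on the lists of all cells of $G$. There are at most $n+1$ marked laps over all groups, and each contains at most $L_2$ uncrowded periods. This makes $O(nN_1L_2)=O(n\sqrt C/\rho)$ entries. Cut the remaining periods into blocks of size $L_1$, the last possibly smaller.
- In the crowded case, cut each lap separately into blocks of size $L_2$, the last possibly smaller. A lap that contains a crowded period covers, together with its two neighbours, more than $L_2$ of the numbers $D_{t-1}$. So there are at most $3n/L_2$ such laps, and $O(n/L_2)$ blocks.

Let $K\subseteq G$ be a cell with left end $z_K$. The number

$$
\omega\bigl(c(z_G+\lambda C)-c(z_K+\lambda C)\bigr) \tag{7}
$$

is the same for all periods of a block. In the first case it is zero, because the laps are unmarked for $G$. In the second case the block has only one lap.

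For block $j$ of $G$, define the convex function

$$
V_j(r)=-\min_{t\text{ in block }j}\bigl(f_t-\omega\,c(z_G+\lambda_tC)+e_tr\bigr),
$$

where $\lambda_t$ is the lap of $t$. Building these envelopes for all groups takes time $\tilde O(nC/(NS))$. This is within the budget because $N\ge\rho^2$.

For a cell $K$, only $O(u_K)$ blocks meet more than one of its epochs. Put their periods on its list. This makes $O(nL)$ entries in total.

*Detection.* Take one of the families of Lemma 6 in every cell, built on the surviving sinks. Cells without sources or sinks get void one-point chains. Let $U_{Kj}$ be the chain of cell $K$ at the first lap of block $j$.

Suppose that block $j$ lies within one epoch of $K$. For each period, (3) is a linear function of the sum of the source point and the sink point, and it increases with the ordinate. So it is minimized at a vertex of one of the chains. Hence a surviving sink of $K$ is hit through block $j$ if and only if, in some family, $U_{Kj}$ is not void and the minimum of $U_{Kj}-V_j$ over its vertices, plus (7), is negative.

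We compute all these minima with Lemma 7. Each call takes the $N$ cells of a group and $N$ consecutive blocks, padded by repetition if necessary. For each family there are $O(nC/(SLN^2))$ calls.

An edge change of a cell lies within the lap range of at most one call. By Lemma 6(b), the list sizes $P$ therefore sum to $\tilde O(n)$. By (6), the total time is

$$
\tilde O\left(\frac{nC}{LN^{\varepsilon/5}}+nN^2\right)=\tilde O(n\sqrt C/\rho).
$$

All matrix entries are $N^{O(1)}$, since $N\ge C^{\varepsilon/30}$.

Finally, whenever the test shows a hit, put the periods of block $j$ on the list of $K$. By (5) and (6), this adds $O(n\rho^2L)=O(n\sqrt C/\rho)$ entries in expectation. The lists now contain every required period. The sample affects only the running time, so the result is always correct. $\square$

By [1], the hypothesis of Theorem 8 holds with $\varepsilon=0.0005$. By [11], it holds with $\varepsilon=0.0036$, which gives expected time $\tilde O(nC^{1/2-2\cdot10^{-8}})$ for the instances in the theorem. This gain has no practical value. It shows that $1/2$ is not the true exponent, and every further improvement of the min-plus product will lower the bound.

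## 1 Extensions

We have related the dependence of (LCB) on its batch size to the exponent of the min-plus product, in both directions. Three remarks describe the scope of this relation.

First, the algorithm of Theorem 5 uses only search trees and planar convex hulls. With $0/1$ matrices, Theorem 1 encodes triangle detection. By [15], a polynomially faster algorithm of this elementary kind would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication. It is conjectured that none exists, although the word "combinatorial" has no formal definition.

Second, many lot-sizing recursions are *forward* algorithms: they report the optimal value for horizon $t$ before they read period $t+1$. The online matrix-vector conjecture [6] asserts that a Boolean $N\times N$ matrix cannot be multiplied by $N$ successively revealed vectors in time $O(N^{3-\eta})$ for any $\eta>0$. Under this conjecture, no forward algorithm for (LCB) or (LCC) runs in time $O(nC^{1/2-\delta})$ with $\delta>0$.

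To see this, take a Boolean matrix $M$ and vectors $v^1,\dots,v^N$. Use the construction of Theorem 1 with
$$
m=N+1,\qquad W=3m,\qquad X=0,\qquad Z_{ki}=1-M_{ik},\qquad Y_{jk}=3(m-j)+1-v^j_k .
$$
End the horizon at the toll $(a_i,g_{i,j+1})$ of stage $j+1$. The data up to this point do not depend on later vectors. Zero final stock forces the state $a_i$, and so replaces the second table. The case analysis of Theorem 1 then gives the optimal value as a known number plus $C^2\min_{j'\le j,\,k}(Y_{j'k}+Z_{ki})$. This minimum equals $3(m-j)$ exactly when $(Mv^j)_i=1$. So, under the conjecture, the gain in Theorem 8 requires looking ahead.

Third, Theorem 1 covers upper bounds on the $y_t$, but Theorems 5 and 8 do not, because Lemma 2 lets different arcs use the same period. Our two reductions are also not exact inverses, since a saving $\varepsilon$ for the min-plus product yields only $\varepsilon^2/600$. We leave open whether this loss can be made linear.
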